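# Probability Propagation in Graphical Models with a Single Loop: A Proof by One Cut

Claude

*Autonomous unpublished manuscript*

## Abstract

Weiss (2000) analyzed Pearl's propagation rules on finite-state pairwise networks with a single loop. For positive potentials, the sum-product rules converge, and their beliefs at loop nodes are related to the true marginals by an explicit formula. The max-product rules, if they converge and leave no ties, give a most probable assignment.

We derive both results from one identity. Splitting one node of the loop in two turns a fixed point into exact inference on a tree. The true distribution is then proportional to the weight of that tree, with the two copies set equal, divided by its marginal at the split node. Summing this quotient gives the formula for the marginals. In the max-product case the quotient is at most one and equals one at the computed assignment, which proves optimality. No unwrapped networks or pairwise beliefs are needed.

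## 1 Introduction

Decoding, diagnosis and image analysis all require inference about hidden variables in a graphical model. On a tree, Pearl (1988) solved this problem by local message passing: *belief update* finds the marginals, and *belief revision* finds a maximum a posteriori (MAP) assignment. The same rules are often run on graphs with loops, notably in Turbo decoding (McEliece et al., 1998).

Weiss (2000) determined what they compute when there is one loop and the potentials are positive. His result has two halves.

- Belief update converges, and the spectrum of a transfer matrix describes both its rate and its error at loop nodes. At a binary loop node the belief favors the correct state.
- If belief revision converges without ties, it gives a MAP assignment, for any number of states and with any trees attached to the loop.

Aji et al. (1998) and Forney et al. (1998) obtained related results independently.

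The two halves have had separate proofs. Weiss proved the first by diagonalizing the transfer matrix, and Watanabe and Fukumizu (2009) recovered its binary case from a loop series. He proved the second by comparing optima on arbitrarily long unwrapped networks, a method extended by Weiss and Freeman (2001). The simplest proof of the second half that we know rewrites the distribution as a product of quotients of pair and node beliefs and maximizes each quotient (Wainwright et al., 2004; Weiss et al., 2007).

Here we obtain both halves by cutting the loop once. The cut is not new. It is the edge deletion of Choi and Darwiche (2006), who also applied it to max-product (2009), and Watanabe and Fukumizu (2009) use it as well. The closest earlier calculation is the proof of Proposition 2 in Choi and Darwiche (2008), which corrects the partition function and contains our equation 6 term by term. Our contribution is to use the same quotient on whole assignments, before any summation. In that form it also proves the MAP theorem, in a few lines. We are not aware of an earlier account of this deduction.

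## 2 Formulation – Markov nets and message passing

The unobserved variables have finite state spaces and form a graph, which we may take to be connected. Observations are absorbed into node potentials $\phi_i$, so the posterior is

$$P(x)\propto\prod_i\phi_i(x_i)\prod_{\{i,j\}}\Psi_{ij}(x_i,x_j).\tag{1}$$

Potentials are nonnegative, and $\propto$ means equality up to a positive constant. A *single-loop network* has exactly one cycle, possibly with trees attached.

Let $\bigoplus$ stand for $\sum$ in belief update and for $\max$ in belief revision. In either case, the *marginal* of a function $F$ at node $i$ is $F_i(s)=\bigoplus_{x:\,x_i=s}F(x)$. With $\partial i$ the set of neighbors of $i$, the messages and beliefs are

$$m_{ij}(t)\leftarrow\alpha\bigoplus_s\Psi_{ij}(s,t)\,\phi_i(s)\prod_{k\in\partial i\setminus j}m_{ki}(s),\tag{2}$$

$$b_i(s)=\alpha\,\phi_i(s)\prod_{k\in\partial i}m_{ki}(s),\tag{3}$$

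where $\alpha$ normalizes a vector to sum to one. Messages start uniform and are updated in parallel. A *fixed point* is a family of messages unchanged by equation 2.

The *BU assignment* (for belief update) and the *BR assignment* (for belief revision) give each node a state of largest belief. A node is *tied* if it has more than one such state.

We use one textbook fact (Pearl, 1988), and include its proof.

**Tree lemma:** *At a fixed point on a tree, the beliefs are proportional to the marginals of the product of the potentials.*

**Proof:** Fix a node $i$, and take a leaf $\ell\ne i$ with neighbor $j$. Applying $\bigoplus$ to $x_\ell$ replaces $\phi_\ell\Psi_{\ell j}$ by a positive multiple of $m_{\ell j}$. Absorb this message into $\phi_j$. The remaining messages are a fixed point of the smaller tree, with the same beliefs. Repeat until only $i$ is left. Its potential is then proportional to both its marginal and its belief. $\Box$

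## 3 Intuition – why is one cut enough?

A node cannot distinguish a steady incoming message from local evidence. At a fixed point we can therefore open the loop, supply the lost messages as evidence at the two ends, and change no belief. The two new pieces of evidence multiply to give the belief at the cut. So the resulting tree overcounts by exactly one factor, and that factor is one of its own marginals.

To make this precise, take a fixed point on a single-loop network and number the loop nodes $1,\dots,N$ in order. Put

$$f=m_{N1},\qquad g=\phi_1\prod_{k\in\partial 1\setminus N}m_{k1},\qquad\text{so that}\quad f(s)g(s)\propto b_1(s).\tag{4}$$

Detach the link $\{N,1\}$ from node $1$ and attach it to a new leaf $1'$ with the same states. Multiply $\phi_1$ by $f$, and give $1'$ the potential $g$. We call the resulting tree the *cut network*, and write $Q(x,x_{1'})$ for the product of its potentials.

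**Cutting lemma:** *For either update rule, consider a fixed point with $b_1$ positive. Then $Q_i\propto b_i$ at every original node, $Q_{1'}\propto b_1$, and*

$$P(x)\;\propto\;\frac{Q(x,x_1)}{Q_1(x_1)}.\tag{5}$$

**Proof:** Leave every message on its link. Node $1$ has $f$ in place of the message it lost, and $g$ is exactly the product from which $m_{1N}$ was computed. The messages are therefore a fixed point of the cut network. Both copies have belief proportional to $fg$, and the other beliefs are unchanged, so the tree lemma gives the marginals. Finally,

$$Q(x,x_1)\propto P(x)f(x_1)g(x_1)\propto P(x)\,Q_1(x_1).\qquad\Box$$

## 4 Belief update on a single loop

Write $b=b_1$ for the belief and $p=P_1$ for the true marginal. Normalize $Q$ to be a probability distribution, and let

$$K(s,t)=Q(x_{1'}=t\mid x_1=s).$$

Both copies have distribution $b$ under $Q$. This fact, and equation 5 summed over the other nodes, give

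$$b^TK=b^T,\qquad p(s)=\frac{K(s,s)}{\operatorname{tr}K}.\tag{6}$$

Thus *the belief is a stationary distribution of $K$, and the true marginal is the normalized diagonal of $K$.* It remains to check convergence and to restate this relationship in Weiss's spectral form.

Suppose for now that all unobserved nodes lie on the loop. Let $D_k=\operatorname{diag}(\phi_k)$ and $M_k(t,s)=\Psi_{k,k+1}(s,t)$, with indices modulo $N$. The transfer matrix is

$$C=M_ND_N\cdots M_1D_1.$$

List its eigenvalues $\lambda_1,\lambda_2,\dots$ by decreasing modulus.

**Claims:** *Suppose every entry of $C$ is positive. Then $\lambda_1>|\lambda_2|$, and:*

1. *$m_{N1}$ converges to the principal eigenvector of $C$.*
2. *$m_{21}$ converges to the principal eigenvector of $D_1^{-1}C^TD_1$.*
3. *After $n$ trips around the loop, their errors are $O(\rho^n)$ for every $\rho>|\lambda_2|/\lambda_1$. If $C$ is diagonalizable, $\rho=|\lambda_2|/\lambda_1$ is allowed.*
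4. *$p(s)=C(s,s)/\operatorname{tr}C$.*
5. *Let $\beta=\lambda_1/\sum_j\lambda_j$, and let $E$ be $C$ with its principal spectral component removed. The limiting belief satisfies*

$$p(s)=\beta\,b(s)+\frac{E(s,s)}{\operatorname{tr}C}.\tag{7}$$

**Proof:** By equation 2, one trip around the loop acts as

$$m_{N1}\leftarrow\alpha\,Cm_{N1},\qquad m_{21}\leftarrow\alpha\,D_1^{-1}C^TD_1m_{21}.\tag{8}$$

Here $D_1$ is invertible because $C$ has no zero column.

*A fixed point.* By compactness, choose a probability vector $f$ with $Cf\ge\lambda f$ and $\lambda$ as large as possible. If equality failed, we would have $C(Cf)>\lambda Cf$ in every entry, contradicting maximality. So $Cf=\lambda f$, and $f$ is positive. Likewise $C^T$ has a positive eigenvector $g$. Scale it so that $g^Tf=1$. Its eigenvalue is then $g^TCf=\lambda$.

Sending $m_{N1}=f$ and $m_{21}\propto D_1^{-1}g$ around the loop gives a fixed point with $b(s)=f(s)g(s)$. In its cut network, the two copies have joint weight proportional to $f(s)C(t,s)g(t)$. Hence

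$$K(s,t)=\frac{C(t,s)\,g(t)}{\lambda\,g(s)},\tag{9}$$

and equation 6 gives claim 4.

*Convergence.* Let $\delta>0$ be the smallest entry of $K$. Each entry of $Kz$ is an average of the entries of $z$, with all weights at least $\delta$. So the intervals $[\min K^nz,\max K^nz]$ are nested, and each is at most $1-\delta$ times as long as the one before. They all contain $b^TK^nz=b^Tz$. Thus $K^n\to\mathbf 1b^T$, which by equation 9 says $(C/\lambda)^n\to fg^T$.

Put $E=C-\lambda fg^T$. This matrix kills $f$ and agrees with $C$ on the invariant hyperplane $g^Tz=0$. Its eigenvalues are therefore those of $C$ with one $\lambda$ replaced by $0$, and

$$C^n=\lambda^nfg^T+E^n\qquad(n\ge1).\tag{10}$$

Since $(E/\lambda)^n\to0$, we have $\lambda=\lambda_1>|\lambda_2|$.

The messages at times $0,\dots,N-1$ in equation 8 are nonnegative. They are also nonzero, since no partial product of the factors of $C$ vanishes. Applying equation 10 and its transpose to them gives claims 1 and 2, with error $O(\|E^n\|/\lambda_1^n)$. Claim 3 follows because $E$ has spectral radius $|\lambda_2|$ and is diagonalizable whenever $C$ is. The diagonal of equation 10 at $n=1$, divided by $\operatorname{tr}C$, is claim 5. $\Box$

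The last term of equation 7 sums to $1-\beta$, so for $\beta\ne1$ we can write $p=\beta b+(1-\beta)q$ with $\sum_sq(s)=1$. If $C=S\Lambda S^{-1}$ is a diagonalization, then

$$q(s)=\frac{\sum_{j\ge2}\lambda_jS(s,j)S^{-1}(j,s)}{\sum_{j\ge2}\lambda_j}.$$

This is the formula Weiss derives. His statement of claim 5 interchanges $b$ and $p$, and that version follows on replacing $q$ by $(1+\beta)b-\beta q$.

### 4.1 Binary nodes

**Claim:** *If $C$ is positive and node $1$ is binary, then $b$ and $p$ have the same maximizers. If this hypothesis holds at every loop node, as it does for a binary loop with positive potentials, the BU assignment maximizes every true marginal.*

**Proof:** Let $u=K(1,2)$ and $v=K(2,1)$, both in $(0,1)$. Equation 6 gives

$$b\propto(v,\,u),\qquad p\propto(1-u,\,1-v).$$

In both vectors, the first entry minus the second is $v-u$. $\Box$

The second eigenvalue of $K$ is $r=1-u-v=\lambda_2/\lambda_1$. Substitution gives Weiss's correction formula, $p=\bigl(b+r(\mathbf 1-b)\bigr)/(1+r)$.

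### 4.2 A loop with attached trees

Suppose the potentials are positive and trees are attached to the loop. Messages directed toward the loop become constant after finitely many steps, by induction from the leaves. Absorb them into the $D_k$. The proof above allows any positive starting messages, so all the claims continue to hold at the loop nodes.

## 5 Belief revision on a single loop

**Claim:** *Consider a single-loop network with positive potentials, arbitrary finite state spaces and arbitrary attached trees. If the messages of belief revision converge and no node is tied in the limit, the BR assignment is a MAP assignment.*

*More generally, if at least one loop node is untied in the limit, some MAP assignment maximizes every belief.*

The ratio of two entries of an updated message is at most $\max\Psi_{ij}/\min\Psi_{ij}$. The limit is therefore positive, and by continuity it is a fixed point. So the cutting lemma applies.

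**Proof:** Cut at an untied loop node, numbered $1$, and let $(x^*,x^*_{1'})$ maximize $Q$. Each coordinate of a maximizer maximizes the corresponding marginal of $Q$, and hence the corresponding belief. In particular, $x_1^*$ and $x^*_{1'}$ both maximize $b_1$, so they are equal.

Since $Q_1(x_1)$ is a maximum over a set that includes $Q(x,x_1)$,

$$P(x)\;\propto\;\frac{Q(x,x_1)}{Q_1(x_1)}\;\le\;1.$$

Equality holds at $x^*$, because $(x^*,x_1^*)$ maximizes $Q$. So $x^*$ is a MAP assignment. When there are no ties, it is the BR assignment. $\Box$

Weiss leaves the absence of ties implicit in the definition of the BR assignment. It cannot simply be dropped, even when the MAP assignment is unique. Take a triangle with $\phi_i=1$ and, on every link,

$$\Psi=\begin{pmatrix}1&4&1\\4&1&1\\1&1&3\end{pmatrix}.$$

All messages are proportional to $(1,1,c)$, where $c$ starts at $1$ and is updated to $\max(1,3c)/4$. They converge with $c=1/4$, so every belief is maximized by states $1$ and $2$. Yet $(3,3,3)$ has weight $27$, and every other assignment has weight at most $16$. No rule for breaking the ties succeeds. For more on ties, see Weiss et al. (2007) and Cohen et al. (2025).

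## 6 Discussion – comparison with earlier proofs

Weiss's proof for belief revision constructs unwrapped networks, shows that their optima are periodic away from the ends, and bounds a boundary cost as the number of copies grows. The cut network has one extra node, and its boundary term is known exactly.

The reparameterization proof (Wainwright et al., 2004; Weiss et al., 2007), specialized to one loop, has five steps:

1. Define a pair belief $b_{ij}$ on every link.
2. Show that maximizing it over either variable gives a node belief.
3. Establish $P\propto\prod b_{ij}\prod b_i^{\,1-|\partial i|}$.
4. Orient the loop and its trees so that each link receives exactly one denominator.
5. Show that the BR assignment maximizes each pair belief, and hence each quotient $b_{ij}/b_j$.

We share its final inequality, that a function is at most its max-marginal. We apply it once, to the whole tree. Pair beliefs, degree counting and the orientation all disappear, and the only input is the correctness of message passing on trees. Reparameterization has the advantage of extending to convex variants of propagation on general graphs. Our argument is specific to one loop, since a second cut puts a second marginal in the denominator of equation 5.

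For belief update, the gain is in the steady-state relationship. Equation 6 and the binary claim need no eigenvector expansion or loop series, and equation 7 does not require $C$ to be diagonalizable. We claim no novelty for the convergence argument. The recursion in equation 8 is Weiss's, and the extremal and averaging arguments are the classical ones of Wielandt and Markov (see Seneta, 1981). They are written out so that the Perron–Frobenius theorem need not be assumed.

## 7 Conclusion

At a fixed point with positive beliefs, propagation on a single-loop network is exact inference on a tree that counts one belief too many. Dividing by that belief recovers the true distribution. The formula for the marginals comes from summing this quotient, and the optimality of untied belief revision comes from bounding it by one.
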